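# RSS-Based Localization with Unknown Path-Loss Exponents: Generic Identifiability from One Redundant Link per Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when received signal strength (RSS) measurements determine node positions if the path-loss exponents are unknown. We consider the log-distance model on an arbitrary network. The links are divided into classes with one unknown exponent each, and there may be any number of unknown powers and gains, none shared between classes. We prove that, for almost all node positions, an exponent is globally unique as soon as one link of its class is redundant in the Jacobian. If the class has no such link, deleting a suitable link leaves a continuum of exponents. The proof uses Ax's method from functional transcendence.

Two exact characterizations follow in dimensions $m=2,3$. A set of calibrated sensors localizes almost every source of unknown power and exponent if and only if it has at least $m+3$ points and lies on no sphere or hyperplane. A network of $n\ge m+2$ nodes with two-way links, calibrated receivers, unknown transmit powers and one unknown exponent is generically localizable up to similarity if and only if its graph is $K_{m+2}$, or is globally rigid with at least $mn-m(m+1)/2+2$ links. For one source, under the first condition, i.i.d. Gaussian noise and a compact parameter set, we give a linear-time estimator that is asymptotically efficient for almost every source position.

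**Keywords:** received signal strength, path-loss exponent, localizability, global rigidity, Ax–Schanuel theorem, two-step estimators

## 1 Introduction

Radio localization infers positions from the arrival time, direction or strength of a transmission. RSS is the cheapest of these, since nearly every radio reports it. However, it becomes a distance only through two channel parameters, the transmit power and the path-loss exponent. The power varies with the hardware, and the exponent varies with the environment. Hu et al. [1] took both as known. They showed that a source is then asymptotically localizable if the sensors do not concentrate on a hyperplane. They also built an efficient linear-time estimator, which for unknown noise variance further requires that the sensors do not concentrate on a sphere. This paper treats the case in which neither channel parameter is known.

Methods for this case fall into two groups. The first estimates the channel parameters together with the positions, by nonlinear least squares, alternating updates or convex relaxation. This has been done for one source [2–4] and for cooperative networks [5]. In the EZ system [6], every transmitter has its own unknown position, power and exponent, and a rank test on the Jacobian stands in for a uniqueness criterion. The second group first recovers the exponent from geometric consistency. Mao et al. [7] do this in the plane with the Cayley–Menger determinant of four mutually linked nodes.

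These methods presuppose that the noise-free equations have only one solution, and we know of no general criterion for this. A nonsingular Fisher information matrix excludes only nearby solutions. For ranges, rigidity theory answers the global question [8–12], but it relies on polynomial equations, and an unknown exponent makes the equations transcendental. General results for analytic models [13] need generically and independently chosen experiments, whereas the links of a network are prescribed and share endpoints. Nor is counting equations a proof, since a range network can have many more equations than unknowns and still fold over a line.

We make three contributions.

1. We prove that one redundant link makes the exponent of its class globally unique for almost all node positions, and that this is sharp to within one link (Theorem 1). The graph, the anchor geometry and the number of exponents are arbitrary. So are the unknown gains, provided each is confined to one class. The condition can be checked by a rank count (Theorem 2).
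2. We derive necessary and sufficient conditions for generic localizability of a single source (Theorem 3) and of a two-way network with one exponent (Theorem 4). For the EZ model we obtain a sufficient condition (Theorem 5). These three results assume calibrated receivers.
3. For a single source in i.i.d. Gaussian noise, we construct a linear-time estimator that needs none of the power, the exponent or the noise variance. Under the condition of Theorem 3, it asymptotically attains the Cramér–Rao lower bound (CRLB) for almost every source (Theorem 6).

The proof of Theorem 1 starts from Connelly's observation [12] that two solutions with the same generic data have Jacobians with the same left null space. A left null vector then gives a linear relation between differential forms built from the two sets of logarithmic distances. Ax's method [14] shows that all such relations are generated by integer ones. We deduce that the ratio of the two exponents is rational, and then that it equals one.

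Section 2 sets up the model. Sections 3 and 4 treat the exponents and the positions, Section 5 gives the estimator, and Section 6 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

**Notation.** "Almost every" refers to Lebesgue measure. The *generic rank* of an analytic matrix function on a connected domain is its maximal rank, which it attains almost everywhere. A set is *cohyperspherical* if it lies on a sphere or a hyperplane (a circle or a line when $m=2$). $K_n$ is the complete graph on $n$ nodes, and $O_p$ has its usual stochastic meaning.

## 2 Problem formulation

Let $m\in\{2,3\}$. A network in $\mathbb R^m$ consists of anchors with known positions, possibly none, and free nodes whose unknown positions form a vector $p$. Its set of links $E$ is partitioned into classes $E_1,\dots,E_K$. A link $e\in E_k$ of length $d_e(p)$ has the noise-free logarithmic reading

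$$
f_e(\theta)=(Ba)_e-\alpha_k\ln d_e(p),\qquad \theta=(p,a,\alpha).\tag{1}
$$

Here $\alpha_k$ is the unknown exponent of class $k$. The vector $a$ collects the unknown logarithmic powers and gains, and the known matrix $B$ records which of them enter each link. The parameter space $\Theta$ is defined by $d_e(p)>0$ for all $e$ and $\alpha_k>0$ for all $k$. It is open and connected.

**Assumption 1.**

(i) The anchors have distinct positions. Each link joins two nodes, at least one of them free, and no two links join the same pair.

(ii) $B$ has integer entries, and each of its columns is supported in one class.

**Remark 1.** With one exponent, Assumption 1 allows any pattern of unknown transmit powers, receiver gains and per-wall losses. It also allows each transmitter to have its own power and exponent. Repeated readings of a link count as one link. The anchors need not be generic.

Let $J$ be the Jacobian of $f=(f_e)_{e\in E}$ with respect to $\theta$.

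**Definition 1.** A link is *redundant* if deleting its row does not lower the generic rank of $J$.

**Definition 2.** The exponent $\alpha_k$ is *identifiable* if, for almost every $p$ and all $(a,\alpha)$, every $\theta'\in\Theta$ with $f(\theta')=f(\theta)$ has $\alpha'_k=\alpha_k$.

The competing point $\theta'$ may be far from $\theta$ and need not be generic.

## 3 Identifiability of the path-loss exponents

The main result turns a local rank condition into global uniqueness.

**Theorem 1.** *Under Assumption 1, the following hold for each class $k$.*

*(i) If $E_k$ contains a redundant link, then $\alpha_k$ is identifiable.*

*(ii) Otherwise, $E_k$ contains a link after whose deletion a whole interval of values of $\alpha_k$ fits the remaining readings, for almost every $p$.*

Part (i) does not require $J$ to have full column rank, so an exponent can be determined even when the positions are not.

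The hypothesis can be tested without logarithms. For $A\subset E$, let $r(A)$ be the generic rank of the rows $A$ of the Jacobian with respect to $(p,a)$ only. For a set $\mathcal C$ of classes, let $E_{\mathcal C}$ be their union, and define the *surplus*

$$
s(\mathcal C)=|E_{\mathcal C}|-r(E)+r(E\setminus E_{\mathcal C}).\tag{2}
$$

This is the number of readings in $E_{\mathcal C}$ that would be spare if the exponents were known.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $s(\mathcal C)>|\mathcal C|$ for every nonempty $\mathcal C$, then all exponents are identifiable. For almost every $p$, the equations then have exactly the solutions that they have when the exponents are known.*

*(ii) If $s(\mathcal C)<|\mathcal C|$ for some $\mathcal C$, then a continuum of exponent vectors fits the readings for almost every $p$.*

The function $s(\mathcal C)-|\mathcal C|$ is submodular, so the conditions can be checked with polynomially many rank evaluations. When its minimum over nonempty sets is zero, both outcomes occur, as Theorem 4 will show.

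**Remark 2.** If a gain is shared between classes, one may give each class its own copy and apply Theorem 1(i) to the enlarged model. Some restriction on $B$ is needed. Take two copies of a large complete graph as two classes, and let a separate unknown enter each pair of corresponding links with opposite signs. All links are then redundant, yet exchanging the two copies exchanges the exponents without changing the attainable readings.

## 4 Localizability with unknown channel parameters

### 4.1 A single source

Let $\mathcal S\subset\mathbb R^m$ be a set of sensor positions. A source $p\notin\mathcal S$ is *localizable* if the values $a-\alpha\ln\|p-x\|$, $x\in\mathcal S$, determine $(p,a,\alpha)$. When $\mathcal S$ is the support of the limiting sensor distribution, this is the asymptotic localizability of [1] with the channel parameters added to the unknowns.

**Theorem 3.** *Almost every source outside $\mathcal S$ is localizable if and only if $\mathcal S$ has at least $m+3$ points and is not cohyperspherical.*

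Thus the geometric conditions of [1], which force $m+2$ sensor sites, also cover unknown power and exponent once there is one more site. The word "almost" cannot be dropped. Any number of sensors on a surface $\|x-p\|^{\alpha}=c\|x-p'\|^{\alpha'}$ confuse $p$ with $p'$.

### 4.2 Cooperative networks

Let $G$ be a graph on $n$ free nodes. Each node $i$ has an unknown power $a_i$, and there is one unknown exponent. Every link $ij$ is measured in both directions, giving $a_i-\alpha\ln d_{ij}$ and $a_j-\alpha\ln d_{ij}$. Their difference reveals $a_i-a_j$. For connected $G$, the problem is therefore model (1) with one class and one offset common to all links.

A network without anchors is *localizable* if, for almost every $p$, the readings determine the exponents and determine $p$ up to a similarity transformation. A graph is *globally rigid* in $\mathbb R^m$ if its edge lengths determine a generic configuration up to congruence. This holds either for all generic configurations or for none, and it can be tested in randomized polynomial time [11].

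**Theorem 4.** *For $m\in\{2,3\}$ and $n\ge m+2$, the two-way network on $G$ is localizable if and only if $G=K_{m+2}$, or $G$ is globally rigid in $\mathbb R^m$ and*

$$
|E|\ \ge\ mn-\frac{m(m+1)}2+2 .
$$

By [10], a planar network is therefore localizable exactly when $G=K_4$, or $G$ is 3-connected, remains rigid after any one link is deleted, and has at least $2n-1$ links. Globally rigid graphs already have at least $2n-2$ links, so the unknown powers and exponent cost at most one additional link in the whole network. Wheels with $n\ge5$ show that this link can be needed.

### 4.3 Transmitter-dependent exponents

Now let $G$ be a bipartite graph of transmitters and receivers, all at unknown positions. Receiver $j$ reads $a_i-\alpha_i\ln d_{ij}$ from transmitter $i$. This is the model of [6] with calibrated receivers, and each transmitter defines one class.

**Theorem 5.** *Suppose that $G$ has at least $m+2$ nodes and is globally rigid in $\mathbb R^m$. If deleting any one receiver lowers the generic rank of $J$ by exactly $m$, then the network is localizable.*

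Global rigidity is necessary here. The rank condition says that no single receiver is indispensable for determining the other unknowns locally.

## 5 Two-step estimator and algorithm

We return to a single source, observed in noise:

$$
y_i=\varphi(x_i;\theta^0)+\varepsilon_i,\qquad \varphi(x;\theta)=a-\alpha\ln\|p-x\|,\qquad i=1,\dots,n.
$$

**Assumption 2.**

(i) The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ unknown.

(ii) The sensors $x_1,x_2,\dots$ lie in a compact set $\mathcal P$. Their empirical distribution converges weakly to a measure $\mu$ whose support has at least $m+3$ points and is not cohyperspherical.

(iii) $\theta^0$ is interior to a known compact set $\mathcal T=\mathcal P^0\times[a_-,a_+]\times[\alpha_-,\alpha_+]$, with $\alpha_->0$ and $\mathcal P^0\cap\mathcal P=\emptyset$.

For the correct $\alpha$, the mean of $e^{-2y_i/\alpha}$ is proportional to $\|p^0-x_i\|^2$. The unknown-variance regression of [1] then recovers $p^0$, whatever the constant of proportionality. We run it on a subsample for a grid of exponents and finish with the classical one-step refinement [18]. One-dimensional searches over the exponent are a known device (see the review in [5]). Theorem 3 guarantees that this search selects the right solution.

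**Algorithm 1.**

1. Set $n_1=\lceil n^{2/3}\rceil$, and take $\lceil n^{1/3}\rceil+1$ equally spaced exponents from $\alpha_-$ to $\alpha_+$.
2. For each such $\alpha$, regress $e^{-2y_i/\alpha}$ on $[-2x_i^T,1,\|x_i\|^2]$ over $i\le n_1$, obtaining $\hat\beta$. Form a candidate $(p,a,\alpha)$ with $p=\hat\beta_{1:m}/\hat\beta_{m+2}$ and $a=n_1^{-1}\sum_{i\le n_1}(y_i+\alpha\ln\|p-x_i\|)$.
3. Among the candidates that are defined and lie in $\mathcal T$, let $\hat\theta$ minimize $\sum_{i\le n_1}(y_i-\varphi(x_i;\theta))^2$. If there is none, take any point of $\mathcal T$.
4. Return the result $\hat\theta^{\rm GN}$ of one Gauss–Newton step from $\hat\theta$ on all $n$ measurements.

Steps 2 and 3 take $O(n^{1/3}n_1)=O(n)$ operations, and so does Step 4.

**Theorem 6.** *Under Assumption 2, for almost every $p^0$, the matrix $\mathcal I=\int\nabla_\theta\varphi(x;\theta^0)\nabla_\theta\varphi(x;\theta^0)^Td\mu(x)$ is nonsingular and*

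$$
\sqrt n\,(\hat\theta^{\rm GN}-\theta^0)\to\mathcal N(0,\sigma^2\mathcal I^{-1})\quad\text{in distribution.}
$$

The limiting covariance is the normalized CRLB for joint estimation of position, power and exponent.

## 6 Conclusion

When no unknown gain is shared between classes, one redundant link per class removes all ambiguity in the path-loss exponents for almost all node positions. Localizability then reduces to the problem with known exponents. This gives exact criteria for a single source and for two-way networks with one exponent, as well as an efficient linear-time estimator for a single source. We have not classified the boundary case of Theorem 2 for general networks or studied finite-sample accuracy.

## Appendix A: Proofs of results

Write $w_e=d_e^2$, which is a polynomial in $p$, and $g_e=\ln w_e$. For a vector $\lambda$ indexed by $E$, let $\lambda_k$ be its block on $E_k$. A vector indexed by classes, such as $\alpha$, acts on these blocks by scalar multiplication. Thus $f=Ba-\frac12\alpha g$.

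### A.1 Proof of Theorem 1

Put $\tau_k=\alpha'_k/\alpha_k$. By Assumption 1(ii), $f(\theta')=f(\theta)$ holds for some $a'$ exactly when

$$
g(p')-\tau^{-1}g(p)\ \text{ lies in the column space of }B.\tag{A1}
$$

This condition involves only $p$, $p'$ and $\tau$. It therefore suffices to prove both parts for almost every $\theta$.

**Part (i).** By Lemma B1, we may assume that the second solution is the value of an analytic diffeomorphism $\Psi$, from a connected open neighborhood $U$ of the first onto an open subset of $\Theta$, with $f\circ\Psi=f$. We regard $p,\alpha,w,g,J$ as functions on $U$ and use primes for their compositions with $\Psi$. Let $F$ be the field of Lemma B2, and let $F_0=\mathbb C(p)\subset F$. Let $\mathcal R$ be the set of classes containing a redundant link. We must show that $\tau_k\equiv1$ for $k\in\mathcal R$.

*Step 1: the left null space.* Define

$$
N=\Big\{\lambda\in F_0^E:\ \sum_e\lambda_e\frac{\nabla w_e}{w_e}=0,\ B^T\lambda=0\Big\},\qquad S=\{\alpha\eta:\ \eta\in F^E,\ \eta^TJ=0\}.
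$$

Reading off the columns of $J$ gives

$$
S=\{\lambda\in N\otimes F:\ \lambda_k^Tg_k=0\text{ for all }k\}.\tag{A2}
$$

The classes on which $S$ does not vanish identically are those of $\mathcal R$. Let $N_{\mathcal R}$ consist of the vectors of $N$ that vanish on all other classes, so that $S\subset N_{\mathcal R}\otimes F$. We claim:

- (a) $\dim S=\dim N_{\mathcal R}-|\mathcal R|$.
- (b) A polynomial over $F_0$ that vanishes on $S$ vanishes on $N_{\mathcal R}$.

Over the algebraic closure $\bar F_0$, consider

$$
X=\{(\lambda,\gamma)\in(N_{\mathcal R}\otimes\bar F_0)\times\bar F_0^E:\ \lambda_k\ne0,\ \lambda_k^T\gamma_k=0\text{ for }k\in\mathcal R\}.
$$

This is a vector bundle of rank $|E|-|\mathcal R|$ over a dense open subset of $N_{\mathcal R}\otimes\bar F_0$. Hence it is irreducible, of dimension $\dim N_{\mathcal R}+|E|-|\mathcal R|$. By Lemma B3, $g$ is a generic point of the $\gamma$-space. The fiber over it is the nonempty open part of $S$ on which $\lambda_k\neq0$ for all $k\in\mathcal R$. So $X$ dominates the $\gamma$-space, and the fiber dimension formula gives (a). A polynomial vanishing on this generic fiber vanishes on $X$ by irreducibility, which gives (b).

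*Step 2: a rational matrix acts on $S$ as $\tau$.* Since $J=J'D\Psi$, the matrices $J$ and $J'$ have the same left null space. Take $\eta$ in it and put $\lambda=\alpha\eta$. In the space $\Omega$ of Kähler differentials of Lemma B2, let $\omega_e=dg_e-dw_e/w_e$. We have $B^T\eta=0$, $\eta_k^Tg_k=0$ and $\sum_e\lambda_e\,dw_e/w_e=0$. Therefore

$$
-2\eta^Tdf=\lambda^Tdg=\lambda^T\omega .
$$

The same computation with primes gives $-2\eta^Tdf'=(\tau\lambda)^T\omega'$. Since $f'=f$, we obtain $\lambda^T\omega=(\tau\lambda)^T\omega'$. By Lemma B2, $(\lambda,\tau\lambda)$ lies in the $F$-span of

$$
\Gamma=\{(u,u')\in\mathbb Q^E\times\mathbb Q^E:\ u^Tg-u'^Tg'\text{ is constant}\}.
$$

In $\Gamma$, $u=0$ forces $u'=0$, by Lemma B3 on $\Psi(U)$. So $\Gamma$ is the graph of a linear map on a subspace of $\mathbb Q^E$. Extend this map to a rational matrix $M$. Then

$$
M\lambda=\tau\lambda\quad\text{for all }\lambda\in S.\tag{A3}
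$$

Let $L$ be the smallest subspace of $\mathbb Q^E$ whose $F$-span contains $S$. By minimality, each $u\in L$ satisfies $(u,Mu)\in\Gamma$ and $B^Tu=0$, and vanishes outside the classes of $\mathcal R$.

A rational vector $v$ is orthogonal to $L$ exactly when $[J,\alpha v]$ has the same generic rank as $J$. Generic ranks on $U$ and on $\Psi(U)$ agree. Hence $L$ is also the smallest rational subspace whose span contains $\{\alpha'\eta:\eta^TJ'=0\}=MS$. Thus $L\subset ML$, and comparing dimensions gives $ML=L$.

*Step 3: $\tau_k\in F_0$ for $k\in\mathcal R$.* By (A3), the $2\times2$ minors of $[\lambda_k,(M\lambda)_k]$ vanish on $S$. By (b), they vanish on $N_{\mathcal R}$. So $(M\lambda)_k=c(\lambda)\lambda_k$ with $c(\lambda)\in F_0$ whenever $\lambda\in N_{\mathcal R}$ and $\lambda_k\ne0$.

The map $\lambda\mapsto\lambda_k$ has rank at least two on $N_{\mathcal R}$. Otherwise (A2) would make a nonzero vector over $F_0$ orthogonal to $g_k$, contrary to Lemma B3. Two vectors with independent $k$th blocks have the same value of $c$, as is seen from their sum. Two with dependent nonzero blocks can be compared through a third. Hence $c$ is a single element of $F_0$. By linearity $(M\lambda)_k=c\lambda_k$ on $S$, and (A3) gives $\tau_k=c$.

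*Step 4: $\tau_k$ is a rational number.* Let $u\in L$. Since $Mu\in L$, we have $B^TMu=0$, and (A1) yields

$$
\text{constant}=u^Tg-(Mu)^Tg'=(u-\tau^{-1}Mu)^Tg .
$$

By Step 3, the coefficients on the right lie in $F_0$. By Lemma B3 they vanish, and so does the constant. Thus

$$
Mu=\tau u,\qquad u^Tg=(\tau u)^Tg'\qquad(u\in L).\tag{A4}
$$

For each $k\in\mathcal R$, some $u\in L$ has $u_k\neq0$. So $\tau_k$ is a positive rational number.

*Step 5: $\tau_k=1$.* The diagonal map $\tau$ preserves $L$. Hence $L$ has a basis of integer vectors $u^l$ with $\tau u^l=t_lu^l$, and each $\tau_k$, $k\in\mathcal R$, occurs among the $t_l$. Put $v_l=\prod_ew_e^{u^l_e}$. These are positive rational functions of $p$, and (A4) says that $v_l=(v_l')^{t_l}$.

Fix $j$. By minimality of $L$, some $\lambda=\sum_lc_lu^l\in S$ has $c_j\ne0$. Since $\lambda\in N\otimes F$, we have $\sum_lc_l\,dv_l/v_l=0$. So $v_j$ belongs to a minimal algebraically dependent family $(v_l)_{l\in I}$. Let $Q$ be its irreducible relation, which involves every variable, and let $H=\{Q=0\}\subset(\mathbb C^*)^I$. The images of $U$ under $(v_l)_{l\in I}$ and under $(v'_l)_{l\in I}$ are both Zariski dense in $H$.

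Write $t_l=b_l/b_0$ with positive integers $b_l,b_0$, and put $z_l=v_l^{1/b_l}=(v'_l)^{1/b_0}$. Let $Z$ be the Zariski closure of $z(U)$ in $(\mathbb C^*)^I$. It is irreducible because $z$ is analytic and $U$ is connected. The finite homomorphisms $\pi_1(z)=(z_l^{b_l})_l$ and $\pi_2(z)=(z_l^{b_0})_l$ both map $Z$ onto $H$. Hence $Z$ is the zero set of an irreducible polynomial $R$, and $\pi_i^{-1}(H)$ is a union of translates of $Z$ in the torus.

Up to a monomial factor, $Q\circ\pi_i$ is therefore a product of some number $\nu_i$ of translates of $R$. Let $\deg_l$ denote the largest minus the smallest exponent of the $l$th variable. Then

$$
b_l\deg_lQ=\nu_1\deg_lR,\qquad b_0\deg_lQ=\nu_2\deg_lR .
$$

Since $\deg_lQ>0$, all $t_l$ with $l\in I$ equal one number $t=\nu_1/\nu_2$.

Let $\mathcal A=\{(\ln|\zeta_l|)_{l\in I}:\zeta\in H\}$. From $\pi_1(Z)=\pi_2(Z)=H$ we get $t\mathcal A=\mathcal A$. Suppose that $t\ne1$. Then every $\xi\in\mathcal A$ has arbitrarily large positive multiples in $\mathcal A$. We now use the dominant-monomial argument of Bergman [19]. If the numbers $q^T\xi$ were distinct as $q$ ranges over the exponent vectors of $Q$, then at a large multiple of $\xi$ one term of $Q$ would exceed the sum of the others in modulus. This is impossible on $H$.

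So $\mathcal A$ lies in finitely many hyperplanes through the origin. By analyticity, $((u^l)^Tg)_{l\in I}$ lies in one of them throughout $U$. Since the $u^l$ are independent, this contradicts Lemma B3. Hence $t_j=1$ for every $j$.

**Part (ii).** If no link of $E_k$ is redundant, then for each $e\in E_k$ the unit vector $\mathbf 1_e$ equals $J\xi_e$ for some $\xi_e$ whose entries are rational in those of $J$. The $\alpha_k$-column of $J$ is $-\frac12\sum_{e\in E_k}g_e\mathbf 1_e$. So $\xi=\mathbf 1_{\alpha_k}+\frac12\sum_{e\in E_k}g_e\xi_e$ satisfies $J\xi=0$.

Either $\xi$ or some $\xi_e$ has a nonzero $\alpha_k$-component. In both cases, $J$ with a suitable row $e\in E_k$ deleted has such a null vector at almost every $\theta$. The constant rank theorem gives a curve of solutions along which $\alpha_k$ varies. ∎

### A.2 Proof of Theorem 2

(i) We use Step 1 above, which does not involve $\Psi$. Let $\mathcal C$ be the complement of $\mathcal R$. By (2), $s(\mathcal C)=\dim N-\dim N_{\mathcal R}$. By (A2), $\dim S\ge\dim N-K$. Together with (a), this gives $s(\mathcal C)\le|\mathcal C|$. So $\mathcal C$ is empty, and Theorem 1(i) applies to every class.

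(ii) At a generic point, the vectors supported on $E_{\mathcal C}$ span a space of dimension $s(\mathcal C)$ modulo the $(p,a)$-columns of $J$. The $|\mathcal C|$ exponent columns are supported there, so they are dependent modulo those columns. Hence $J$ has a null vector that changes $\alpha$, and the constant rank theorem applies. ∎

### A.3 Proof of Theorem 3

A set is not cohyperspherical exactly when its vectors $[-2x^T,1,\|x\|^2]$ span $\mathbb R^{m+2}$.

*Sufficiency.* Choose $m+3$ sensors whose vectors span. Their Jacobian has $m+3$ rows and $m+2$ columns, so some link is redundant. By Theorem 1, $\alpha$ is determined for almost every $p$. The equations

$$
e^{-2\varphi(x;\theta)/\alpha}=[-2x^T,1,\|x\|^2]\,\beta,\qquad \beta=e^{-2a/\alpha}[p^T,\|p\|^2,1]^T,
$$

then determine $\beta$, and hence $p$ and $a$.

*Necessity.* If $\mathcal S$ is cohyperspherical, inverting $p$ in the sphere or reflecting it in the hyperplane multiplies all its distances to $\mathcal S$ by one constant. The power absorbs that constant. This case includes every set of at most $m+1$ points.

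There remains a non-cohyperspherical set of $m+2$ points. They cannot all be pairwise equidistant in $\mathbb R^m$, so some sensor $x_0$ is not equidistant from the others $x_1,\dots,x_{m+1}$. Place the source at $x_0$. The square matrix with rows $[1,(x_j-x_0)^T/\|x_j-x_0\|^2]$ is nonsingular, since a null vector would give a sphere or hyperplane through all $m+2$ points.

Hence the Jacobian of the links to $x_1,\dots,x_{m+1}$ has full row rank and a null vector with $\dot\alpha=1$. This vector has $\dot p\ne0$, because the numbers $\ln\|x_j-x_0\|$ are not all equal. Lemma B4 with $\chi=\alpha$ gives an open set of sources that are not localizable. ∎

### A.4 Proof of Theorem 4

Put $\rho=mn-m(m+1)/2$.

*Sufficiency.* Similarities, with a compensating change of the offset, give $m(m+1)/2+1$ independent null vectors of $J$. Its generic rank is therefore at most $\rho+1$. If $|E|\ge\rho+2$, some link is redundant, and Theorem 1 determines $\alpha$. The link lengths are then known up to a common factor, and global rigidity determines $p$ up to similarity.

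For $K_{m+2}$ we use Schoenberg's theorem [16]: if $0<\kappa<1$, the $\kappa$th powers of the distances between $n$ distinct Euclidean points are the edge lengths of a nondegenerate $(n-1)$-simplex. If two solutions had different exponents, the distances of one would be proportional to such a power of the distances of the other. This is impossible for $m+2$ points in $\mathbb R^m$. So the exponents agree and the configurations are similar.

*Necessity.* Global rigidity is necessary even when all channel parameters are known. By Hendrickson's theorem [9], a globally rigid graph on at least $m+2$ nodes is $(m+1)$-connected and remains rigid after any edge is deleted. So $|E|\ge\rho+1$, and it remains to exclude $|E|=\rho+1$ with $G\ne K_{m+2}$. In this case every proper subset of $E$ has generically independent rows in the rigidity matrix.

Let $v$ have minimum degree. The average degree is below $2m$, so either $\deg v=m+1$, or $m=3$ and $\deg v=5$. Place $G'=G-v$ generically. For a velocity field $u$ on $G'$ and $t\in\mathbb R$, define for every pair of its nodes

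$$
\delta_{ij}(u,t)=\frac{(p_i-p_j)^T(u_i-u_j)}{d_{ij}^2}+t\ln d_{ij}.
$$

This is the derivative of $\alpha\ln d_{ij}$ at $\alpha=1$ in the direction $(\dot p,\dot\alpha)=(u,t)$.

Since the edges of $G'$ are independent, some $u^1$ satisfies $\delta_e(u^1,1)=0$ for all of them. Its entries can be taken to be linear combinations of the $\ln d_e$, $e\in G'$, with coefficients rational in $p$. By Lemma B3 for the complete graph, the values $\delta_{ij}(u^1,1)$ on the non-edges are algebraically independent over $\mathbb C(p)$.

We will choose a neighbor $b$ of $v$, put $p_v=p_b$, and apply Lemma B4 to the link $vb$. Let $W$ be the set of the other neighbors of $v$. Up to sign, the Jacobian row of $vj$, $j\in W$, is then

$$
\delta_{bj}(u,t)+q_j^T(u_v-u_b),\qquad q_j=(p_b-p_j)/d_{bj}^2,\tag{A5}
$$

when the offset is held fixed. Any $m$ of the $q_j$ are independent.

It suffices to show that the links other than $vb$ have full row rank and a null vector with some $\delta_{bj}\ne0$. By (A5), such a vector has $u_v\neq u_b$. Lemma B4 then applies with $\chi=a-\alpha\ln d_{bj}$. Two solutions with the same exponent and similar configurations have the same $\chi$, so the network is not localizable.

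*Case 1: $\deg v=m+1$.* The neighbors of $v$ do not form a clique, because $K_{m+2}$ is dependent. Choose $b$ with a non-neighbor $j\in W$. The $u_v$-columns give full row rank. Take $(u,t)=(u^1,1)$ and choose $u_v$ to make the $m$ expressions (A5) vanish. Then $\delta_{bj}\ne0$, as required.

*Case 2: $m=3$ and $\deg v=5$.* Now $G'$ has $3(n-1)-7$ edges, so it has a nontrivial infinitesimal flex $u^0$, rational in $p$. Call a pair of neighbors of $v$ *loose* if $\delta_{ij}(u^0,0)\ne0$. Loose pairs are non-edges. At least one exists, since otherwise $u^0$ would extend to a flex of $G$.

We claim that there are distinct neighbors $b,j,j'$ with $bj$ loose and $bj'$ a non-edge. Suppose not, and label the neighbors $1,\dots,5$ with $12$ loose. Then $1$ and $2$ are adjacent to $3,4,5$. Since $K_5$ minus an edge is rigid in $\mathbb R^3$, a second pair is loose, say $34$. So $35$ and $45$ are edges. Together with $v$, these nodes span $13>3\cdot6-6$ edges. Those edges are dependent and therefore make up all of $G$. But then node $1$ has degree four, a contradiction.

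Let $\delta^0$ and $\delta^1$ be the vectors $(\delta_{bi})_{i\in W}$ evaluated at $(u^0,0)$ and $(u^1,1)$. Choose $c\neq0$, rational in $p$, with $\sum_{i\in W}c_iq_i=0$. All its entries are nonzero. The algebraic independence above gives

$$
c^T\delta^1\ne0,\qquad \delta^0_j\delta^1_{j'}-\delta^0_{j'}\delta^1_j\ne0 .
$$

Varying $u_v$ in (A5) sweeps out $c^\perp$, so the first relation gives full row rank. By the second, $\delta^0$ and $\delta^1$ are independent, so they have a nonzero combination in $c^\perp$. The corresponding combination of $(u^0,0)$ and $(u^1,1)$, completed by a suitable $u_v$, is the required null vector. ∎

### A.5 Proof of Theorem 5

Each receiver has at least $m+1$ links [9]. After deleting a receiver, restoring any $m$ of its links raises the rank by $m$, through its position columns. Hence every link is redundant, and Theorem 1 determines all the exponents.

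For the powers we move one node at a time, in the spirit of Tanigawa [17]. Let $\Psi$ be as in Lemma B1, so that $\alpha'\equiv\alpha$ on its domain. Put $b_i=e^{-2a_i/\alpha_i}$. Then $e^{-2f_{ij}/\alpha_i}=b_i\|p_j-p_i\|^2$.

Fix a receiver $j$, and let $f_{-j}$ denote the readings of the other receivers. Consider the dense set of $\theta$ for which both configurations are in general position and $f_{-j}$ has its generic rank at $\Psi(\theta)$. On the level set of $f_{-j}$ near $\Psi(\theta)$, the readings of $j$ have constant rank $m$. Their image is therefore locally an $m$-manifold, which is already swept out by moving $p'_j$ alone.

Moving only $p_j$ in $\theta$ keeps $\Psi(\theta)$ in that level set. So, for any $m+1$ transmitters heard by $j$, the sets

$$
\{(b_i\|x-p_i\|^2)_i:x\in\mathbb R^m\}\quad\text{and}\quad\{(b'_i\|x-p'_i\|^2)_i:x\in\mathbb R^m\}
$$

share an open piece. Each is an invertible affine image of the paraboloid $\{(x,\|x\|^2)\}$, so they coincide. Their directions at infinity are $(b_i)_i$ and $(b'_i)_i$, which must then be proportional.

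By continuity this holds throughout the domain of $\Psi$. Since $G$ is connected, $b'_i/b_i$ is the same for all transmitters. All link lengths thus agree up to one factor, and global rigidity gives the similarity. ∎

### A.6 Proof of Theorem 6

Let $\Delta(x;\theta)=\varphi(x;\theta)-\varphi(x;\theta^0)$. By Theorem 3, for almost every $p^0$ the function $h=\int\Delta^2d\mu$ vanishes on $\mathcal T$ only at $\theta^0$. The Jacobian of the $m+3$ support points chosen in A.3 has generic rank $m+2$, since otherwise the constant rank theorem would contradict uniqueness. Hence $\mathcal I$ is nonsingular for almost every $p^0$.

For a sample size $N$, put

$$
h_N(\theta)=\frac1N\sum_{i\le N}\Delta(x_i;\theta)^2,\qquad Z_N(\theta)=\frac1N\sum_{i\le N}\varepsilon_i\Delta(x_i;\theta).
$$

The function $h_N$ and its first two derivatives converge uniformly on $\mathcal T$ to those of $h$. Moreover, $h_N$ and $\nabla h_N$ vanish at $\theta^0$, and $\nabla^2h(\theta^0)=2\mathcal I$. So there are $c,C>0$ such that, for large $N$,

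$$
c\|\theta-\theta^0\|^2\le h_N(\theta)\le C\|\theta-\theta^0\|^2\quad\text{on }\mathcal T.\tag{A6}
$$

Smooth $\ln\|\cdot\|$ near the origin, which changes nothing on $\mathcal T$. On a ball containing $\mathcal T$, each derivative of $Z_N$ then has second moment $O(1/N)$ uniformly. The Sobolev embedding gives, on that ball,

$$
\sup\big(\|\nabla Z_N\|+\|\nabla^2Z_N\|\big)=O_p(N^{-1/2}).\tag{A7}
$$

Let $\tilde\alpha$ be a grid point nearest to $\alpha^0$. The variables $e^{-2y_i/\tilde\alpha}$ are independent with bounded variances. Their means are $b\|p^0-x_i\|^2+O(n^{-1/3})$ uniformly in $i$, where $b=\exp(-2a^0/\alpha^0+2\sigma^2/(\alpha^0)^2)$. The normalized Gram matrix of the regression has a nonsingular limit by Assumption 2(ii). So the candidate $\tilde\theta$ for $\tilde\alpha$ satisfies $\tilde\theta-\theta^0=O_p(n^{-1/3})$, and it lies in $\mathcal T$ with probability tending to one.

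Step 3 minimizes $h_{n_1}-2Z_{n_1}$ over the candidates. Comparing $\hat\theta$ with $\tilde\theta$ and using (A6) and (A7), we get

$$
c\|\hat\theta-\theta^0\|^2\le O_p(n^{-1/3})\|\hat\theta-\theta^0\|+O_p(n^{-2/3}).
$$

Hence $\hat\theta-\theta^0=O_p(n^{-1/3})$. Let $\hat J$ be the Jacobian of all $n$ readings at $\hat\theta$. Taylor expansion gives

$$
\hat\theta^{\rm GN}-\theta^0=(\hat J^T\hat J/n)^{-1}\nabla Z_n(\hat\theta)+O_p(n^{-2/3}).
$$

Here $\hat J^T\hat J/n\to\mathcal I$ in probability, and $\nabla Z_n(\hat\theta)=\nabla Z_n(\theta^0)+O_p(n^{-5/6})$ by (A7). Finally, $\sqrt n\,\nabla Z_n(\theta^0)$ is centered Gaussian with covariance tending to $\sigma^2\mathcal I$. ∎

## Appendix B: Auxiliary lemmas

The first lemma is an analytic version of an argument of Connelly [12].

**Lemma B1.** *For almost every $\theta\in\Theta$ and every $\theta'\in\Theta$ with $f(\theta')=f(\theta)$, the matrix $J$ has its generic rank at both points. Moreover, there is an analytic diffeomorphism $\Psi$ between neighborhoods of $\theta$ and $\theta'$ with $\Psi(\theta)=\theta'$ and $f\circ\Psi=f$.*

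*Proof.* Let $\rho$ be the generic rank. Cover the set where it is attained by countably many charts $O_\nu$ in which $f$ is a projection onto a $\rho$-dimensional analytic submanifold $Y_\nu$. Take each $Y_\nu$ small enough to be a graph over $\rho$ coordinates.

By Sard's theorem for those coordinates of $f$, the points of $Y_\nu$ that have a preimage of rank below $\rho$ form a null set. Next consider a point of $Y_\nu\cap Y_{\nu'}$ where the two germs differ. Near it, the intersection is a proper analytic subset of $Y_\nu$. So these points also form a null set. Discard the preimages in $O_\nu$ of all these null sets.

For any remaining $\theta$, the map $f$ is a submersion onto the same germ of a manifold at both $\theta$ and $\theta'$. The normal form for submersions gives $\Psi$. ∎

For a connected open set $U$ in a Euclidean space, let $F$ be the fraction field of the complex-valued real-analytic functions on $U$. Let $\Omega=\Omega_{F/\mathbb C}$ be its space of Kähler differentials. Elements of $F$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $F$. The operator $d$ obeys only algebraic rules, so $d\ln w-dw/w$ need not vanish. The next lemma is the core of Ax's proof [14].

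**Lemma B2.** *Let $w_1,\dots,w_q$ be positive analytic functions on $U$. Put $g_i=\ln w_i$ and $\omega_i=dg_i-dw_i/w_i\in\Omega$. Every $c\in F^q$ with $c^T\omega=0$ is an $F$-linear combination of integer vectors $u$ for which $u^Tg$ is constant.*

*Proof.* Each partial derivative $D$ acts on $\Omega$ by $D(x\,dy)=(Dx)\,dy+x\,d(Dy)$. We have $D\omega_i=d(Dg_i-Dw_i/w_i)=0$. So the space of relations $c$ is closed under differentiation, and its reduced row echelon basis has constant entries.

Write a constant relation as $c=\sum_j\gamma_ju^j$, with integer vectors $u^j$ and with $\gamma_j\in\mathbb C$ linearly independent over $\mathbb Q$. Put $v_j=\prod_iw_i^{u^j_i}$. Then $\sum_j\gamma_j\,dv_j/v_j=d(c^Tg)$.

We now use [15, Proposition 4]: if constants $\gamma_j$ are linearly independent over $\mathbb Q$ and $\sum_j\gamma_j\,dv_j/v_j=dy$ in $\Omega_{F/\mathbb C}$, then every $v_j$ is algebraic over $\mathbb C$. So each $v_j$ is constant, and hence so is $(u^j)^Tg$. ∎

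**Lemma B3.** *Under Assumption 1(i), no nontrivial linear combination of the functions $g_e=\ln d_e^2$ with constant coefficients is constant on an open set. The $g_e$ are algebraically independent over $\mathbb C(p)$.*

*Proof.* Such an identity would extend to all of $\Theta$ by analyticity. Any one link can be shrunk to length zero while the other lengths have positive limits, so each coefficient vanishes.

Now suppose that $c^T\omega+b^Tdp=0$ in $\Omega$. Each derivation $\partial/\partial p_l$ defines a linear functional on $\Omega$ that annihilates every $\omega_e$, so $b=0$. Lemma B2 and the first assertion then give $c=0$. Since $dw_e$ lies in the span of $dp$, the differentials of the $g_e$ and of the coordinates of $p$ are independent. ∎

**Lemma B4.** *Let $\theta_0$ be a parameter point with positive exponents at which the ends of a link $e$ coincide and all other links have positive length. Suppose that the Jacobian of the other links has full row rank at $\theta_0$. Suppose also that it has a null vector that gives the ends of $e$ different velocities and along which a smooth function $\chi$ has nonzero derivative. Then every $\theta$ in some nonempty open subset of $\Theta$ admits a $\theta'\in\Theta$ with $f(\theta')=f(\theta)$ and $\chi(\theta')\ne\chi(\theta)$.*

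*Proof.* Choose local coordinates $(z,s)$ centered at $\theta_0$ in which the other readings depend only on $z$ and $\partial/\partial s$ at $\theta_0$ is the null vector. Near $\theta_0$, $\chi$ is strictly monotone in $s$. On the line $z=0$, the length $d_e$ has an isolated zero at $s=0$, so $f_e(0,s)\to+\infty$ from both sides. We can therefore choose small $s_1<s_2<0<s_3$ with

$$
f_e(0,s_1)<f_e(0,s_3)<f_e(0,s_2).
$$

For every $(z,s)$ close to $(0,s_3)$, the intermediate value theorem gives $s'\in(s_1,s_2)$ with $f_e(z,s')=f_e(z,s)$. ∎
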